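# UNISON: Nearly Tight Round Complexity of Private Aggregation in Non-convex Cross-Device Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Hessian similarity $\delta$, local training with large cohorts finds an $\varepsilon$-stationary point of a non-convex objective with initial gap $F$ in $O(1+\delta F/\varepsilon^2)$ rounds, however large the curvature is. We determine how much of this guarantee survives privacy. We consider $d$-dimensional objectives with gradient variance at most $\sigma^2$ and curvature bounded from above by $L$. Each client participates once.

We give an algorithm, UNISON, that needs
$$O\big(1+\min\{L,\ \delta\sqrt d\,\}\,F/\varepsilon^2\big)$$
rounds. Each client uploads one bit under pure local differential privacy, and cohorts have polynomial size. Local computation is unrestricted, but a variant with a weaker privacy guarantee uses only local gradient steps.

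Conversely, every protocol whose server observes private noisy sums of client messages needs this many rounds, up to polylogarithmic factors. This holds for a bounded privacy parameter, $\sigma\ge\varepsilon$, and $d$ above a polylogarithmic threshold. The hard objectives have concave kinks. The lower bound also holds for infinitely differentiable objectives if sharp saddle points are not accepted as solutions.

## 1 Introduction

Cross-device federated learning trains a model on a population so large that a device is rarely contacted twice. Its standard formulation is
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\mathrm E_{\xi\sim\mathcal D}[f_\xi(x)],\tag{1}$$
where $f_\xi$ is the possibly non-convex loss of client $\xi$. We look for a point with $\|\nabla f(x)\|\le\varepsilon$ and count communication rounds.

**Local training.** Gradient descent takes $O(LF/\varepsilon^2)$ rounds, where $L$ bounds the curvature and $F$ is the initial gap. The SPAM method of Karagulyan, Shulgin, Sadiev and Richtárik [KSSR24] shows that local training can remove $L$ altogether. If every $\nabla(f_\xi-f)$ is $\delta$-Lipschitz and cohorts are large, then $O(1+\delta F/\varepsilon^2)$ rounds suffice.

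**Privacy.** In SPAM, one client trains locally and reveals the resulting model. Its authors leave privacy to future work, and the usual remedies do not apply. Two nearly identical clients may descend into different valleys, so the average of their models may be useless. Noise added to a model can also raise the loss by an amount proportional to $L$.

**The question.** Can similarity still replace smoothness when no client may reveal its trained model? For the protocols and objectives of Section 2, we show that it can. The price is a factor $\sqrt d$, and up to logarithms this price is unavoidable.

### 1.1 Prior work

**Methods based on similarity.** MIME [K+21], CE-LSGD [P+22] and SPAM [KSSR24] exploit Hessian similarity in the cross-device setting. Tovmasyan et al. [T+26] give sharp rates for SCAFFOLD under this condition. These results do not include privacy.

**DIFF2.** The closest private algorithm is DIFF2-BVR-L-SGD of Murata and Suzuki [MS23]. Its local routine adds Gaussian noise to the SARAH recursion [NLST17], and we use the same recursion. That work, like Private SpiderBoost [A+23], calibrates the noise to the smoothness constant. It protects single records and assumes trusted aggregation. We normalize the steps and calibrate the noise to $\delta$. The cost of a local run then depends on its length and not on its number of steps.

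**Correlated sampling.** Ghazi, Kumar and Manurangsi [GKM21] use shared randomness to make users output the same hypothesis, which is then selected privately. Impagliazzo et al. [ILPS22] study the related notion of reproducibility. We apply this idea to the result of a local run.

**Lower bounds.** Interaction is known to be necessary for some locally private learning tasks [KLNRS11, DF20]. Round lower bounds for stationary points are known for local oracles [P+22, ZHTS25]. These results do not address clients who know their whole loss, compute without limits, and are similar enough to solve the problem alone.

Our construction draws on three ideas from other areas:

- noise mixes rapidly on the quotient of a cube by a code [KN06];
- functions that rarely inspect any given input are noise sensitive [SS10];
- a long computation can be represented by logarithmically many checkpoints [Ben89, BG20].

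### 1.2 Contributions

We assume bounded variance, Hessian similarity and an upper curvature bound $L$ of arbitrary size. Write $\lambda:=\min\{L,\delta\sqrt d\}$.

- **Upper bound.** UNISON takes $O(1+\lambda F/\varepsilon^2)$ rounds under pure local privacy, with unrestricted local computation (Theorem 3.2). The number of rounds stays bounded as $L\to\infty$, and the cohort size grows only polylogarithmically in $L$.
- **Gradient-only clients.** Suppose that only approximate privacy between clients of one population is required. Then plain noisy local steps attain the same rate up to a logarithm, for a constant privacy parameter (Theorem 4.1).
- **Lower bound.** Even under this weaker requirement, private aggregation needs $\widetilde\Omega(\lambda F/\varepsilon^2)$ rounds when $\sigma\ge\varepsilon$ and $d$ exceeds a polylogarithm (Theorem 5.1). Messages and local computation are arbitrary. Without privacy, the hard instances are solved in one round.
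- **Smooth losses.** The hard instances have concave kinks. Both bounds carry over to $C^\infty$ losses if the output must also avoid sufficiently sharp saddle points (Theorem 5.3).

| Method | Privacy | Rounds with large cohorts |
|---|---|---|
| SPAM-PP [KSSR24] | none | $O(1+\delta F/\varepsilon^2)$ |
| Gradient descent | local | $O(1+LF/\varepsilon^2)$ |
| UNISON | local | $O(1+\min\{L,\delta\sqrt d\}F/\varepsilon^2)$ |
| Any protocol (Theorem 5.1) | private aggregation | $\widetilde\Omega(\min\{L,\delta\sqrt d\}F/\varepsilon^2)$ |

*Table 1: Round complexity of reaching $\|\nabla f\|\le\varepsilon$. In [KSSR24], $\varepsilon$ bounds the squared norm instead.*

**Paper organization.** Section 2 sets up the model. Sections 3 and 4 give the algorithms, and Section 5 gives the lower bound. Section 6 concludes. All proofs are in the appendices.

## 2 Notation and assumptions

Norms are Euclidean for vectors and operator norms for derivatives. We write $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote universal positive constants whose values may change.

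Put $h_\xi:=f_\xi-f$. We take $h_\xi$ to be differentiable, with $\mathrm E[\nabla h_\xi(x)]=0$. The first two assumptions are those of [KSSR24].

**Assumption 1 (Bounded variance).** $\mathrm E\|\nabla h_\xi(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 2 (Hessian similarity).** $\nabla h_\xi$ is $\delta$-Lipschitz for every $\xi$, where $\delta>0$.

**Assumption 3 (Upper curvature and gap).** The function $f-\frac L2\|\cdot\|^2$ is concave, and $f(0)-\inf f\le F$.

The curvature condition holds for every $L$-smooth function and for every finite minimum of such functions. It makes $f$ differentiable almost everywhere. At each $x$ there is a vector $g$, equal to $\nabla f(x)$ whenever the gradient exists, such that
$$f(y)\le f(x)+\langle g,y-x\rangle+\tfrac L2\|y-x\|^2\quad\text{for all }y,\qquad \|g\|^2\le 2L\,(f(x)-\inf f).\tag{2}$$

A population satisfying Assumptions 1–3 is *admissible*. A point $x$ is *$\varepsilon$-stationary* if $f$ is differentiable at $x$ and $\|\nabla f(x)\|\le\varepsilon$. All parameters are known, and we assume $\varepsilon^2\le LF$. Set
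$$\lambda:=\min\{L,\delta\sqrt d\},\qquad M:=\lambda F/\varepsilon^2 .$$

**Definition 2.1 (Private aggregation).** A protocol has $R$ rounds and cohort size $B$. In each round, the server uses its past observations and its own randomness to choose

- randomized maps $\mathcal M_1,\dots,\mathcal M_B$ from loss functions to a Euclidean space, and
- the law of a noise vector $Z$.

Fresh clients $\xi_1,\dots,\xi_B\sim\mathcal D$ are drawn, and the server observes $\sum_i\mathcal M_i(f_{\xi_i})+Z$. The clients, the noise and the coins of the maps are independent. After the last round the server outputs a point.

The protocol is *$(\alpha,\beta)$-private* if, in every round and for every $i$ and every event $\mathcal E$,
$$\mathrm P(\mathcal M_i(\phi)+Z\in\mathcal E)\le e^\alpha\,\mathrm P(\mathcal M_i(\phi')+Z\in\mathcal E)+\beta\tag{3}$$
whenever $\phi,\phi'$ are client losses of one admissible population.

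It is *$\alpha$-locally private* if $Z=0$, the maps write to disjoint coordinates, and (3) holds with $\beta=0$ for all pairs of functions.

The second notion is standard pure local differential privacy, and it protects the client's entire loss. The first is weaker. It also covers secure aggregation of clipped updates with independent Gaussian noise, as in DP-FedAvg [MRTZ18].

## 3 UNISON

The algorithm makes most clients produce exactly the same trained model. A private vote then reveals that model.

Set
$$r=\frac{10^{-5}\varepsilon}{\lambda},\qquad N=\Big\lceil\frac L\lambda\Big\rceil,\qquad s=\frac rN,\qquad \kappa=\frac{\varepsilon}{320\sqrt{Nd}},\qquad K=\lfloor 8\cdot10^5M\rfloor+1 .$$
The server draws $x_0$ uniformly from the cube of side $s/(8\sqrt d)$ centered at $0$. All iterates lie on the grid $\mathcal G=x_0+\frac{s}{8\sqrt d}\mathbb Z^d$. Almost surely, $f$ is differentiable at every grid point, and hence so is every $f_\xi$.

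> **Algorithm 1: LocalRun$(\phi,x,g)$**
>
> 1. Set $y_0=x$ and $v_0=g$. Draw independent $\zeta_1,\dots,\zeta_{N-1}\sim\mathcal N(0,\kappa^2I)$.
> 2. For $i=0,\dots,N-1$:
>    - if $\|v_i\|\le\varepsilon/2$, return $(y_i,\textsf{stop})$;
>    - let $y_{i+1}$ be the grid point nearest to $y_i-s\,v_i/\|v_i\|$, with a fixed rule for ties;
>    - if $i<N-1$, set $v_{i+1}=v_i+\nabla\phi(y_{i+1})-\nabla\phi(y_i)+\zeta_{i+1}$.
> 3. Return $(y_N,\textsf{go})$.

If a required gradient does not exist, the run returns a dummy symbol $\bot$. We call a run *calm* if every partial sum of the $\zeta_i$ has norm at most $\varepsilon/32$.

The next proposition drives the analysis. None of its bounds depends on the number $N$ of local steps.

**Proposition 3.1.** *Let the population be admissible, and let $f$ be differentiable on $\mathcal G$. Let $x\in\mathcal G$ and $\|g-\nabla f(x)\|\le\varepsilon/32$. For every client $\xi$:*

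1. *If a calm run of* LocalRun$(f_\xi,x,g)$ *returns $(y,\textsf{stop})$, then $\|\nabla f(y)\|\le\varepsilon$. If it returns $(y,\textsf{go})$, then $f(y)\le f(x)-\varepsilon r/4$.*
2. *The run is calm with probability at least $0.99$.*
3. *The output laws of* LocalRun$(f_\xi,x,g)$ *and* LocalRun$(f,x,g)$ *are within total variation distance $0.01$.*

The proof is in Appendix A.1.

Let $P_\xi$ be the output law of client $\xi$, with the result of every run that is not calm replaced by $\bot$. By Proposition 3.1, all the $P_\xi$ are close to one common law. Correlated sampling, written $\mathsf{CS}$ and recalled in Lemma A.3, turns close laws into identical samples.

> **Algorithm 2: UNISON**
>
> For $j=0,\dots,K-1$:
>
> 1. *First round.* The server obtains a private estimate $g_j$ of $\nabla f(x_j)$ from a fresh cohort (Lemma A.2).
> 2. *Second round.* The server splits a fresh cohort into $\lceil\log_2(100K)\rceil$ groups. Each group receives $x_j$, $g_j$ and its own random seed.
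> 3. Each client computes $Y_\xi=\mathsf{CS}(P_\xi,\text{seed})$ for the input $(x_j,g_j)$. It contributes one bit to its group's private histogram of these values, which has accuracy $0.1$ (Lemma A.1).
> 4. The server picks a symbol other than $\bot$ whose estimated frequency is at least $1/2$ in some group. If the symbol is $(y,\textsf{stop})$, it outputs $y$. If it is $(y,\textsf{go})$, it sets $x_{j+1}=y$.
>
> If no symbol qualifies, or if the loop ends, the server outputs the current point.

**Theorem 3.2 (UNISON).** *Let $0<\alpha\le1$. UNISON is $\alpha$-locally private, each client uploads one bit, and the number of rounds is at most*
$$2K=O\Big(1+\frac{\min\{L,\delta\sqrt d\}\,F}{\varepsilon^2}\Big).$$
*With cohorts of size $\alpha^{-2}\,\mathrm{poly}\big(d,\ 1+\sigma/\varepsilon,\ \log(LF/\varepsilon^2+L/\lambda)\big)$, it outputs an $\varepsilon$-stationary point of any admissible population with probability at least $0.95$.*

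The proof is in Appendix A.2. Privacy holds even if the assumptions fail, since they are used only for convergence. When $L\le\delta\sqrt d$, we have $N=1$ and the method is normalized gradient descent.

## 4 Gradient-only clients

Computing $P_\xi$ and sampling from it with a shared seed may take exponential time. The exact non-convex proximal step of SPAM is also intractable in general. Under the weaker notion (3), the vote can be dropped, because the noise in Algorithm 1 already hides which client ran it.

Let $J=C\log\frac{2+M}{\alpha\beta}$. Replace $r$ by $\alpha r/J$, $\kappa$ by $\kappa/\sqrt J$, and $K$ by $\lceil KJ/\alpha\rceil$. Keep $N$, and define $s=r/N$ and the grid from the new $r$. In the second round of each phase, a single client executes Algorithm 1 and publishes the result. We call this variant UNISON-solo.

**Theorem 4.1 (UNISON-solo).** *Let $0<\alpha\le1$ and $0<\beta\le\frac12$. UNISON-solo is $(\alpha,\beta)$-private in the sense of (3), and it uses*
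$$O\Big(\frac{1+M}{\alpha}\log\frac{2+M}{\alpha\beta}\Big)$$
*rounds. Each client evaluates at most $\lceil L/\lambda\rceil$ gradients. With polynomial cohorts in the gradient rounds, it outputs an $\varepsilon$-stationary point of any admissible population with probability at least $0.95$.*

The proof is in Appendix A.3.

## 5 Lower bound

**Theorem 5.1 (Lower bound).** *Let $\sigma\ge\varepsilon$ and $M\ge1$. Consider an $(\alpha,\beta)$-private protocol that uses at most $n$ clients in total, where $\beta\le1/(20n)$. Put $m=1+\alpha+\ln(nM)$ and suppose that $d\ge Cm^5$. If the protocol outputs an $\varepsilon$-stationary point of every admissible population with probability at least $1/2$, then*
$$R\ \ge\ \Big\lfloor\frac{c}{m^{7/2}}\cdot\frac{\min\{L,\delta\sqrt d\}\,F}{\varepsilon^2}\Big\rfloor .$$

The proof is in Appendix B. Together with Theorem 3.2, it gives the following characterization.

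**Corollary 5.2.** *Under the conditions of Theorem 5.1, let $0<\alpha\le1$ and let $n$ be at least the number of clients that UNISON uses. Then the optimal number of rounds is $\min\{L,\delta\sqrt d\}F/\varepsilon^2$, up to a factor $O(m^{7/2})$. This holds both for $\alpha$-locally private protocols and for $(\alpha,\beta)$-private protocols.*

Thus, up to logarithms, private local training improves on gradient descent exactly when $\delta<L/\sqrt d$.

In the hard populations, $\|\nabla h_\xi\|\le\varepsilon$ everywhere. Any one client could therefore solve the problem by minimizing its own loss and publishing the minimizer. All further rounds are caused by privacy.

**Idea of the proof.** The objective hides $T$ random cosets of a linear code. Each point near coset $t$ stores a pointer to a random point of coset $t+1$. Every stationary point reveals a point near the last coset.

A client sees each coset displaced by about $1/\sqrt d$, so it can follow the pointers to the end. However, it cannot reliably select the same point as another client. We show that a private message therefore advances the server by at most one coset.

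A point deep in the chain must have low loss only when it is valid. Recording the whole path would enforce this, but it would divide the dimension among $T$ blocks and give only the exponent $1/3$. We instead keep $O(\log T)$ checkpoints of geometrically growing size, arranged as a binary counter. This gives the exponent $1/2$.

**Smooth losses.** The kinks of the hard objective can be smoothed. The only easy stationary points that this creates are very sharp saddles.

**Theorem 5.3 (Smooth losses).** *Consider only admissible populations whose losses are $C^\infty$ and have Lipschitz gradients, with any Lipschitz constant. Require the output to satisfy both $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\Gamma I$.*

1. *Theorem 5.1 holds for this problem for every finite $\Gamma\ge0$.*
2. *There is a finite $\Gamma_0$, depending only on $d,L,\delta,F,\varepsilon$, such that UNISON solves this problem with probability at least $0.9$ for every $\Gamma\ge\Gamma_0$.*

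The proof is in Appendix B.5.

## 6 Conclusion

Hessian similarity can replace smoothness in private cross-device learning. Under Assumptions 1–3 and the conditions of Theorem 5.1, the round complexity of private aggregation is governed by $\min\{L,\delta\sqrt d\}$, up to logarithms. One locally private bit per client attains this rate. Long messages and trusted noise addition do not improve it beyond logarithmic factors.

**Limitations and future work.** The lower bound does not cover objectives with two-sided $L$-smoothness when arbitrary saddle points count as solutions. It also does not cover repeated participation, shuffling, noise correlated across rounds, or a trusted server that reads individual messages.

UNISON needs unrestricted local computation and public randomness. We have not optimized its cohort size or the constant $\Gamma_0$. Whether the same number of rounds is possible in polynomial time under standard local privacy remains open.

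## References

[A+23] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[Ben89] C. H. Bennett. Time/space trade-offs for reversible computation. SIAM J. Comput., 1989.

[BG20] N. Bitansky, I. Gerichter. On the cryptographic hardness of local search. ITCS, 2020.

[BS15] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208, 2021.

[Hol07] T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC, 2007.

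[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.

[K+21] S. P. Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. NeurIPS, 2021.

[KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[KN06] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. Math. Ann., 2006.

[KSSR24] A. Karagulyan, E. Shulgin, A. Sadiev, P. Richtárik. SPAM: Stochastic proximal point method with momentum variance reduction for non-convex cross-device federated learning. arXiv:2405.20127, 2024.

[KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

[MRTZ18] H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. ICLR, 2018.

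[MS23] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.

[NLST17] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[P+22] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[SS10] O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. Ann. of Math., 2010.

[T+26] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. U. Stich. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663, 2026.

[ZHTS25] H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.

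## A Convergence analysis for UNISON

### A.1 Proof of Proposition 3.1

If $N=1$, no noise is drawn and the output does not depend on the loss, so parts 2 and 3 are trivial. If $N>1$, then $\lambda=\delta\sqrt d$ and $\delta r\sqrt d=10^{-5}\varepsilon$. In both cases $Ls\le10^{-5}\varepsilon$.

Rounding moves a point by at most $s/16$. Hence $\Delta_i:=y_{i+1}-y_i$ satisfies
$$\|\Delta_i\|\le\tfrac{17}{16}s,\qquad\langle v_i,\Delta_i\rangle\le-\tfrac{15}{16}s\|v_i\| .$$

*Part 1.* The recursion telescopes. For $i<N$,
$$v_i-\nabla f(y_i)=\big(g-\nabla f(x)\big)+\big(\nabla h_\xi(y_i)-\nabla h_\xi(x)\big)+\sum_{l\le i}\zeta_l .$$
The middle term vanishes for $i=0$. For $i\ge1$ its norm is at most $2\delta r\le\varepsilon/16$. In a calm run, therefore, $\|v_i-\nabla f(y_i)\|\le\varepsilon/8$. This proves the claim for $\textsf{stop}$.

If the run does not stop at step $i$, then $\|v_i\|>\varepsilon/2$, and (2) gives
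$$f(y_{i+1})-f(y_i)\le-\tfrac{15}{32}s\varepsilon+\tfrac{17}{128}s\varepsilon+Ls^2\le-\tfrac14s\varepsilon .$$
Summing over the $N$ steps proves the claim for $\textsf{go}$.

*Part 2.* By Doob's maximal inequality, the run fails to be calm with probability at most $Nd\kappa^2(32/\varepsilon)^2=0.01$.

*Part 3.* Set $v_i=0$ after the run stops. The output is then a function of $(v_1,\dots,v_{N-1})$, and this function is the same for both losses.

Given the past of a run that has not stopped, $v_{i+1}$ is Gaussian with covariance $\kappa^2I$. Its means under the two losses differ by $\nabla h_\xi(y_{i+1})-\nabla h_\xi(y_i)$, which has norm at most $2\delta s$. By the chain rule, the Kullback–Leibler divergence is at most
$$N\,\frac{(2\delta s)^2}{2\kappa^2}=2\cdot320^2\,\frac{d\,\delta^2r^2}{\varepsilon^2}=2\,(0.0032)^2 .\tag{4}$$
Pinsker's inequality completes the proof. ∎

### A.2 Proof of Theorem 3.2

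We use three lemmas. The first two are proved in Appendix C, and the first is a standard frequency oracle [BS15].

**Lemma A.1.** *Let each client hold a symbol $Y_\xi$ from a finite alphabet $\mathcal Y$, and let $\alpha\le1$. There is a one-round $\alpha$-locally private protocol that estimates every $\mathrm P_\xi(Y_\xi=y)$ within $\tau$, with probability at least $1-\vartheta$. It uses $O(\alpha^{-2}\tau^{-2}\log(2|\mathcal Y|/\vartheta))$ clients, each sending one bit.*

**Lemma A.2.** *Suppose that $f$ is differentiable at $x$ and $f(x)-\inf f\le2F$. There is a one-round, one-bit, $\alpha$-locally private protocol that estimates $\nabla f(x)$ within $\varepsilon/32$, with probability at least $1-\vartheta$. It uses $\alpha^{-2}\,\mathrm{poly}(d,1+\sigma/\varepsilon)\log\frac{2LF}{\varepsilon^2\vartheta}$ clients.*

**Lemma A.3** (Correlated sampling [KT02, Hol07]; see [GKM21, Section 2.1]). *For every finite set $\mathcal Y$ there are a random seed and a map $\mathsf{CS}$ such that, for all laws $P,P'$ on $\mathcal Y$,*
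$$\mathsf{CS}(P,\mathrm{seed})\sim P,\qquad \mathrm P\big(\mathsf{CS}(P,\mathrm{seed})\ne\mathsf{CS}(P',\mathrm{seed})\big)\le2\,\mathrm{TV}(P,P').$$

Privacy follows from Lemmas A.1 and A.2, because each client sends only one message.

For convergence, note that $\|x_0\|\le s/16$. By (2), $Ls\le10^{-5}\varepsilon$ and $\varepsilon^2\le LF$, we get $f(x_0)-\inf f\le2F$.

Consider a phase with $f(x_j)\le f(x_0)$. By Lemma A.2, we have $\|g_j-\nabla f(x_j)\|\le\varepsilon/32$, except with probability $1/(100K)$.

Let $P$ be the output law of LocalRun$(f,x_j,g_j)$. It gives no mass to $\bot$. Put $Y=\mathsf{CS}(P,\mathrm{seed})$. Proposition 3.1 gives $\mathrm{TV}(P_\xi,P)\le0.02$, so $\mathrm P(Y_\xi\ne Y)\le0.04$ for every $\xi$.

By Markov's inequality, with probability at least $0.6$ over the seed, at least $90\%$ of the population has $Y_\xi=Y$. Some group receives such a seed, except with probability $1/(100K)$.

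Every output point lies within $2r$ of $x_j$, so the alphabet has at most $2(32N\sqrt d+1)^d+1$ symbols. By Lemma A.1, a cohort of the stated size makes all histograms accurate to $0.1$, except with probability $1/(100K)$.

On these events some symbol qualifies in step 4, and every qualifying symbol has positive frequency in the population. By Fubini's theorem, for almost every seed, $Y_\xi$ lies in the support of $P_\xi$ for almost every $\xi$. A qualifying symbol is therefore the output of some client's calm run.

By Proposition 3.1, the phase either outputs an $\varepsilon$-stationary point or lowers $f$ by $\varepsilon r/4$. The latter can happen at most $8F/(\varepsilon r)=8\cdot10^5M<K$ times. The total failure probability is at most $0.03$. ∎

### A.3 Proof of Theorem 4.1

Two losses of one admissible population have the same points of differentiability. Their difference has a $2\delta$-Lipschitz gradient. So each update of $v_i$ is a Gaussian mechanism with sensitivity at most $4\delta s$.

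We use three facts from [BS16].

- A Gaussian mechanism with sensitivity $\Delta$ and variance $\kappa^2$ is $\Delta^2/(2\kappa^2)$-zCDP.
- These parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\beta)},\beta)$-differential privacy.

With the new parameters, the computation in (4) gives $\varrho\le10^{-4}\alpha^2/J$. This implies (3) for the local step. The gradient rounds are locally private by Lemma A.2.

Part 1 of Proposition 3.1 remains valid, since $r$ and $s$ only decrease. Each coordinate of $\sum_i\zeta_i$ now has standard deviation at most $\varepsilon/(320\sqrt{dJ})$. By Lévy's maximal inequality and Gaussian concentration, a run fails to be calm with probability at most $2e^{-40J}$.

If the constant in $J$ is large enough, all $\lceil KJ/\alpha\rceil$ runs are calm with probability at least $0.99$. By Lemma A.2, we may also make all gradient estimates accurate with probability at least $0.99$. The descent argument of Appendix A.2 finishes the proof. ∎

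## B Proof of Theorem 5.1

We first work in normalized units and rescale in Appendix B.4. The notation for the construction is independent of that in Sections 3 and 4.

### B.1 The hard populations

Fix $T=2^{b-1}$ and a large even integer $k$ with $2^{k/2}\ge T$. Put $\varepsilon_1=10^{-4}$ and $\varepsilon_0=\varepsilon_1/3$.

**The code.** Choose a linear code $\mathcal C\subset\mathbb F_2^k$ of dimension $k/2$ such that $\mathcal C$ and $\mathcal C^\perp$ both have minimum weight at least $k/10$. A random subspace works, because at most $2^{0.47k}$ vectors have smaller weight.

Embed the cube in the unit sphere by $\iota(v)=k^{-1/2}((-1)^{v_j})_{j\le k}$. Then
$$\|\iota(v)-\iota(v')\|=2\sqrt{\mathrm{wt}(v+v')/k}.$$
In particular, distinct points of an embedded coset are more than $0.6$ apart.

Fix distinct *tags* $\tau_1,\dots,\tau_T\in\iota(\mathcal C)$. Fix also a maximal $0.005$-separated subset $\mathcal A$ of the ball of radius $2$ in $\mathbb R^k$.

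**The hidden parameter.** Let $\Theta=(\Theta_1,\dots,\Theta_T)$, where $\Theta_t=(\theta_t,(c_{t,a})_{a\in\mathcal A})$. All the $\theta_t\in\mathbb F_2^k$ and $c_{t,a}\in\mathcal C$ are independent and uniform. Put $S_t=\iota(\theta_t+\mathcal C)$ and $S_0=\{0\}$.

For every fixed $a\in\mathbb R^k$ and every $t\ge1$,
$$\mathrm P\big(\operatorname{dist}(a,S_t)\le0.2\big)\le2^{-k/4}.\tag{5}$$
Indeed, the cube points within $0.2$ of $a$ lie in a Hamming ball of radius $0.04k$. There are at most $2^{k/4}$ of them, and each belongs to $S_t$ with probability $2^{-k/2}$.

**Wells and pointers.** Fix a $C^\infty$ function $\chi$ with these properties:

- $\chi=1$ on $[0,0.1]$ and $\chi=0$ on $[0.2,\infty)$;
- $\chi'<0$ on $(0.1,0.2)$;
- $\chi$ is concave on $[0.1,0.11]$, and $\chi(0.19)\le\frac12$.

Fix a Lipschitz function $\mathsf{gate}:[0,\infty)\to[0,1]$ that equals $1$ on $[0,0.12]$ and $0$ on $[0.18,\infty)$. For $(u,w)\in\mathbb R^k\times\mathbb R^k$ and $z\in\mathbb R^{2k}$, define
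$$W(u,w)=1-\sum_{t=1}^T\sum_{v\in S_t}\chi\big(\|(u,w)-(v,\tau_t)\|\big),$$
$$\pi(z)=\sum_{t=1}^T\sum_{a\in\mathcal A}\chi\big(100\|z-(a,\tau_t)\|\big)\ \mathsf{gate}\big(\operatorname{dist}(a,S_{t-1})\big)\ \iota(\theta_t+c_{t,a}).$$
In each sum the bumps have disjoint supports. Hence $0\le W\le1$ and $\|\pi\|\le1$.

**Registers.** The variable $x$ consists of $b$ registers $(\omega_i,y_i,z_i)\in\mathbb R\times\mathbb R^{2k}\times\mathbb R^{2k}$, for $0\le i<b$. Write
$$\rho(\omega)=\sqrt{1+\omega^2},\qquad (u_i,w_i)=\frac{y_i}{\rho(\omega_i)},\qquad P(\omega)=2+\frac{\omega}{\rho(\omega)} .$$
Note that $P'=\rho^{-3}$. Let $\psi:\mathbb R^{2k}\to[0,1]$ be a smooth radial cutoff with a fixed profile, equal to $1$ up to radius $3$ and to $0$ beyond radius $4$. The hidden part of the loss is
$$H_\Theta(x)=\sum_{i<b}\Big[\ell\,\omega_i\,W(u_i,w_i)+P(\omega_i)\,\psi(u_i,w_i)\,\|u_i-\pi(z_i)\|^2\Big].$$

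The constants are chosen in this order:
$$A_1=1+1800\max|\chi'|,\quad A_2=800A_1,\quad A_3=A_2+10,\quad A_4=5A_2,\quad A_5=A_3+A_4+6 .$$
Finally, $\ell=A_6b$, where the universal constant $A_6$ is so large that
$$\ell/4>A_5b+A_4+3,\qquad \ell\min_{[0.11,\,0.19]}|\chi'|>A_2+19.\tag{6}$$

**The known part.** Let $\mathcal X$ be the compact set on which, for all $i$,
$$0\le\omega_i\le\Omega_i:=1+2^i,\qquad\|u_i\|\le2,\qquad\|w_i\|\le1,\qquad\|z_i\|\le3 .$$
On $\mathcal X$ we have $\psi=1$ and $H_\Theta\ge0$.

For $0\le t\le T$, let $I(t)$ be the set of positions of the ones in the binary expansion of $t$. For $i\in I(t)$, let $t[i]$ be $t$ with all bits below position $i$ cleared. For $t\ge1$, put $\nu(t)=\min I(t)$ and $t^-=t-2^{\nu(t)}$.

At time $t$, the *source* register is $\mathrm{src}=\nu(t)$ and the *target* register is $\mathrm{tgt}=\nu(t+1)\notin I(t)$. There is no target at time $T$, and terms involving it are then omitted. There is no source at time $0$, and we then read $u_{\rm src}$ as $0$.

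Define heights by $D_0=0$ and $D_t=D_{t-1}-A_52^{\nu(t)}$. Then
$$D_{t^-}-D_t=A_5\big(1+\nu(t)/2\big)2^{\nu(t)}\le A_5\,b\,2^{\nu(t)}.\tag{7}$$

For each $0\le t\le T$ we define two *pieces*. Each is a compact subset of $\mathcal X$ with a continuous cost.

*The piece $\mathrm{Reset}_t$* consists of the points with $\omega_i=\Omega_i$ and $w_i=\tau_{t[i]}$ for all $i\in I(t)$. Its cost is
$$D_t+A_4+\sum_{i\notin I(t)}\omega_i+\|w_{\rm tgt}-\tau_{t+1}\| .$$

*The piece $\mathrm{Move}_t$* has a progress parameter $s\in[-2^{\rm src},\Omega_{\rm tgt}]$. We restrict to $s\ge0$ if $t=0$, and to $s\le0$ if $t=T$. The points of the piece satisfy:

- $w_i=\tau_{t[i]}$ for $i\in I(t)$, and $w_{\rm tgt}=\tau_{t+1}$;
- $\omega_{\rm src}=\Omega_{\rm src}+\min\{s,0\}$ and $\omega_{\rm tgt}=\max\{s,0\}$;
- $\omega_i=\Omega_i$ for the other $i\in I(t)$, and $\omega_i=0$ for all remaining $i$.

Its cost is $D_t+G(s)+Q_t$. Here $G$ is continuous and piecewise linear with $G(0)=0$. Its slope is $-\ell/4$ for $s<0$, is $-10^{-3}$ for $0<s<1$, and is $-A_3$ for $s>1$. We set $Q_T=0$, and for $t<T$,
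$$Q_t=\min_{a\in\mathcal A}\Big[A_2\|u_{\rm src}-a\|+A_1\|z_{\rm tgt}-(a,\tau_{t+1})\|\Big]\ \in[0,A_4).$$
Positive progress builds checkpoint $t+1$. Negative progress discards checkpoint $t$ and leads back to time $t^-$.

Let $\Phi(p)$ be the least cost of a piece containing $p$, or $+\infty$ if there is none. This function is lower semicontinuous and does not depend on $\Theta$. With $\Lambda=C\ell^2\sqrt b$ for a large $C$, define
$$\Phi_\Lambda(x)=\min_p\Big[\Phi(p)+\frac\Lambda2\|x-p\|^2\Big],\qquad f_\Theta=\Phi_\Lambda+H_\Theta .\tag{8}$$

**The population.** Fix $\gamma\in(0,\frac12]$. Let $e_1,\dots,e_T\in\mathbb F_2^k$ be independent. Each has i.i.d. Bernoulli$(\gamma)$ coordinates, conditioned on having weight at most $2\gamma k$.

Let $\Theta^e$ be $\Theta$ with each $\theta_t$ replaced by $\theta_t+e_t$. The population $\mathcal D_\Theta$ is the law of $f_{\Theta^e}$. Its mean is $f=\Phi_\Lambda+\bar H$, where $\bar H=\mathrm E_eH_{\Theta^e}$. Each $e_t$ displaces embedded points by at most $\eta:=2\sqrt{2\gamma}$.

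**Lemma B.1.** *There is a universal $C_0$ such that, if $\eta\le0.1$, then everywhere*
$$\|\nabla H_\Theta\|\le C_0\ell\sqrt b,\qquad\|\nabla^2H_\Theta\|\le C_0\ell,$$
$$\|\nabla(H_{\Theta^e}-H_\Theta)\|\le C_0\ell\sqrt b\,\eta,\qquad\|\nabla^2(H_{\Theta^e}-H_\Theta)\|\le C_0\ell\,\eta .$$

The proof is in Appendix C.3. From now on we assume
$$\eta\le0.1,\qquad 2C_0\ell\sqrt b\,\eta\le\varepsilon_0 .\tag{9}$$

Then $\mathcal D_\Theta$ is admissible with parameters
$$\sigma_0=\varepsilon_0,\qquad\delta_0=O(b\eta),\qquad L_0=O(b^{5/2}),\qquad F_0=O(bT).\tag{10}$$
The first two follow from Lemma B.1. The third holds because $\Phi_\Lambda-\frac\Lambda2\|\cdot\|^2$ is a minimum of affine functions.

For the fourth, $0\in\mathrm{Reset}_0$ gives $f(0)=O(b)$. Moreover, $\bar H$ is $C_0\ell\sqrt b$-Lipschitz and nonnegative on $\mathcal X$. Together with (7) at $t=T$, this gives
$$\inf f\ge\min\Phi-\frac{C_0^2\ell^2b}{2\Lambda}\ge-O(bT).$$

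### B.2 Stationary points reveal the last coset

Call a point $p$ with $\Phi(p)<\infty$ *stuck* if
$$\liminf_{p'\to p}\frac{(\Phi+H_\Theta)(p')-(\Phi+H_\Theta)(p)}{\|p'-p\|}\ge-\varepsilon_1 .$$

**Lemma B.2.** *Every stuck point has $\omega_{b-1}=\Omega_{b-1}$ and $\operatorname{dist}(u_{b-1},S_T)\le0.11$.*

*Proof.* Choose a piece that attains $\Phi(p)$. We move within this piece, using $(\omega_i,u_i,w_i,z_i)$ as coordinates. Its cost bounds $\Phi$ from above, with equality at $p$. So a move of Euclidean speed $V$ cannot decrease the cost plus $H_\Theta$ at a rate above $\varepsilon_1V$.

A unit-rate change has speed $\rho(\omega_i)$ for $u_i$ or $w_i$, speed $1$ for $z_i$, and speed at most $\sqrt6<3$ for $\omega_i$. The derivative of $H_\Theta$ in $\omega_i$, in these coordinates, is
$$\mu_i:=\ell\,W(u_i,w_i)+\rho(\omega_i)^{-3}\|u_i-\pi(z_i)\|^2\ge0 .$$

*Step 1: the piece is not $\mathrm{Reset}_t$.* If $\omega_i>0$ for some $i\notin I(t)$, lowering it gives descent at rate at least $1$. Otherwise $\omega_{\rm tgt}=0$, so $H_\Theta$ does not depend on $w_{\rm tgt}$. If $w_{\rm tgt}\ne\tau_{t+1}$, moving it toward $\tau_{t+1}$ gives descent at rate $1$.

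In the remaining case, $p\in\mathrm{Move}_t$ with $s=0$. That piece is strictly cheaper, because $Q_t<A_4$. Hence the chosen piece is $\mathrm{Move}_t$ for some $t$.

*Step 2: $s\ne\Omega_{\rm tgt}$ and $s\ne-2^{\rm src}$.* Suppose $s=\Omega_j$, where $j=\mathrm{tgt}$. The cost is then at least $D_t-1-A_32^j$. But $p$ also lies in $\mathrm{Reset}_{t+1}$, where its cost is at most
$$D_t-A_52^j+A_4+2^{j+1}+2 .$$
This is strictly smaller, by the choice of $A_5$.

Suppose $s=-2^{\nu(t)}$. The cost is then at least $D_t+\ell\,2^{\nu(t)}/4$. But $p$ also lies in $\mathrm{Reset}_{t^-}$, where its cost is at most $D_{t^-}+A_4+3$. This is strictly smaller, by (6) and (7).

*Step 3: a dichotomy.* Let $i$ be the source, or the target when $s\ge1$. In both cases $\omega_i\ge1$. Let $\tau_{t'}$ be its tag, and put $\varrho=\operatorname{dist}(u_i,S_{t'})$. Then $W(u_i,w_i)=1-\chi(\varrho)$.

If $0.1<\varrho<0.2$, move $u_i$ toward the nearest point of $S_{t'}$. The well term decreases at rate $\ell\omega_i|\chi'(\varrho)|$. The term $Q_t$ increases at rate at most $A_2$, and the pointer term at rate at most $18$. The speed is at most $2\omega_i$. Therefore
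$$\ell\,|\chi'(\varrho)|\le A_2+19 .$$
By (6), $\varrho\notin[0.11,0.19]$. If $\varrho\le0.11$, concavity gives $1-\chi(\varrho)\le0.01|\chi'(\varrho)|$, so $\ell W\le A_2$. Since $\|u_i-\pi(z_i)\|^2\le9$, the register is of one of two kinds:

- *valid:* $\varrho\le0.11$ and $\mu_i\le A_3-1$;
- *invalid:* $\varrho\ge0.19$ and $\mu_i\ge\ell/2$.

At $t=0$ we call the source valid, since $u_{\rm src}=0\in S_0$.

*Step 4: $0\le s<1$, and the source is valid if $s=0$.* For $s<0$, the derivative in $s$ is $\mu_{\rm src}-\ell/4$. Its absolute value is at least $1$, and both directions are feasible by Step 2. So this case is impossible.

If $s=0$ and the source is invalid, lowering $s$ gives descent at rate at least $\ell/4$.

If $s\ge1$ and the target is valid, raising $s$ gives descent at rate at least $1$. If $s\ge1$ and the target is invalid, lowering $s$ gives descent at rate at least $\ell/2-A_3\ge1$.

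For $t=T$, we conclude that $s=0$ and the source is valid. This is the assertion of the lemma. It remains to exclude $t<T$.

*Step 5: the pointer.* Let $a$ attain the minimum in $Q_t$. The pointer term is $(A_1-1)$-Lipschitz in $z_{\rm tgt}$. So $z_{\rm tgt}=(a,\tau_{t+1})$, since otherwise moving toward this point gives descent at rate at least $1$.

Compare $a$ with the point of $\mathcal A$ nearest to $u_{\rm src}$. This gives
$$A_2\|u_{\rm src}-a\|=Q_t\le0.005A_2+4A_1=0.01A_2 .$$
Thus $\operatorname{dist}(a,S_t)\le0.12$ for a valid source, and $\operatorname{dist}(a,S_t)\ge0.18$ for an invalid one. Hence $\pi_*:=\pi(z_{\rm tgt})$ lies in $S_{t+1}$ in the first case and equals $0$ in the second.

*Step 6: the target follows the pointer.* Write $u=u_{\rm tgt}$. We claim that $\pi_*\in S_{t+1}$ and that the target's well term vanishes for all points near $u$. For $s=0$, this follows from Steps 4 and 5 and from $\omega_{\rm tgt}=0$.

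For $0<s<1$, both directions of $s$ are feasible, so $\mu_{\rm tgt}\le10^{-3}+3\varepsilon_1$. Since $\rho(s)^{-3}\ge\frac13$, it follows that $\|u-\pi_*\|<0.07$. If $\pi_*=0$, then $W=1$ and $\mu_{\rm tgt}\ge\ell$, which is impossible. So $\pi_*\in S_{t+1}$, and $W=0$ near $u$. This proves the claim.

Moving $u$ toward $\pi_*$ now gives descent at rate at least $4\|u-\pi_*\|$, with speed at most $\sqrt2$. Hence $\|u-\pi_*\|\le\varepsilon_1$, and so $\mu_{\rm tgt}\le\varepsilon_1^2$. Raising $s$ then gives descent at rate at least $10^{-3}-\varepsilon_1^2>3\varepsilon_1$. This is a contradiction. ∎

Let $\operatorname{dec}(x)$ consist of the first $k$ coordinates of $y_{b-1}/\rho(\Omega_{b-1})$. This map is $1$-Lipschitz and does not depend on $\Theta$.

**Lemma B.3.** *Suppose that $p$ attains the minimum in (8) and $\|\Lambda(x-p)+\nabla\bar H(x)\|\le\varepsilon_0$. Then $\operatorname{dist}(\operatorname{dec}(x),S_T)\le0.12$. In particular, this holds at every $\varepsilon_0$-stationary point $x$ of $f$.*

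*Proof.* We have $\|x-p\|\le(C_0\ell\sqrt b+\varepsilon_0)/\Lambda$. By the choice of $\Lambda$, this gives $\|x-p\|\le0.01$ and $C_0\ell\|x-p\|\le\varepsilon_0$. Lemma B.1 and (9) then yield
$$\|\Lambda(x-p)+\nabla H_\Theta(p)\|\le3\varepsilon_0=\varepsilon_1 .$$
The minimality of $p$ gives
$$\Phi(p')-\Phi(p)\ge\langle\Lambda(x-p),p'-p\rangle-\tfrac\Lambda2\|p'-p\|^2 .$$
So $p$ is stuck, and Lemma B.2 gives the first claim.

If $f$ is differentiable at $x$, then so is $\Phi_\Lambda$. The quadratic $\Phi(p)+\frac\Lambda2\|\cdot-p\|^2$ touches $\Phi_\Lambda$ from above at $x$. Hence $\nabla\Phi_\Lambda(x)=\Lambda(x-p)$, which gives the second claim. ∎

### B.3 One round reveals one block

We use two properties of $f_\Theta$. Both are immediate from the definitions.

- **(P1)** Adding one codeword to $\theta_t$ and to all the $c_{t,a}$ leaves $f_\Theta$ unchanged.
- **(P2)** If $\operatorname{dist}(a,S_{t-1})>0.2$, then $f_\Theta$ does not depend on $c_{t,a}$.

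Fix $t$ and fix $\Theta_{<t}$. In this subsection, expectations and $L^2$ norms are taken over uniform $\Theta_{\ge t}$. Let $\mathsf T_j$ be the operator that averages over the noise $e_j$ added to $\theta_j$. Put
$$\mathsf T=\prod_{j\ge t}\mathsf T_j,\qquad\varpi=3e^{-\gamma k/12}.$$

**Lemma B.4.** *If $q(\Theta)$ is a real function that depends on $\Theta$ only through $f_\Theta$, then*
$$\big\|\mathsf Tq-\mathrm E[\mathsf Tq\mid\Theta_t]\big\|_2\le\varpi\,\|q\|_2 .$$

*Proof.* Write $q-\mathrm E[q\mid\Theta_t]=\sum_{j>t}(q_j'+q_j'')$, where
$$q_j'=\mathrm E[q\mid\Theta_{<j},\theta_j]-\mathrm E[q\mid\Theta_{<j}],\qquad q_j''=\mathrm E[q\mid\Theta_{\le j}]-\mathrm E[q\mid\Theta_{<j},\theta_j].$$
These terms are orthogonal. The $\mathsf T_j$ and the conditional expectations are all convolutions on one finite abelian group, so they commute. The images of the terms under $\mathsf T$ are therefore orthogonal too. Each $\mathsf T_j$ is a contraction, so it suffices to find, for each term, one factor of $\mathsf T$ that shrinks it by $\varpi$.

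Let $\mathsf N_j$ be the noise operator on $\theta_j$ without the conditioning on weight. By the Chernoff bound, $\|\mathsf T_j-\mathsf N_j\|_{2\to2}\le2e^{-\gamma k/3}$.

*The terms $q_j'$.* As a function of $\theta_j$, the term $q_j'$ has mean zero. By (P1), it is invariant under $\mathcal C$. Its Fourier transform is thus supported on $\mathcal C^\perp\setminus\{0\}$. Hence
$$\|\mathsf N_jq_j'\|_2\le(1-2\gamma)^{k/10}\|q_j'\|_2\le e^{-\gamma k/5}\|q_j'\|_2 .$$

*The terms $q_j''$.* Expand $q_j''$ in the nontrivial characters of $(c_{j,a})_{a\in\mathcal A}$. Each such character involves some coordinate $a$. By (P2), its coefficient $\hat q$ vanishes unless $\operatorname{dist}(a,S_{j-1})\le0.2$.

Fix all variables except $\theta_{j-1}$, which is random because $j-1\ge t$. By (5), $\hat q$ is supported on a set of measure at most $2^{-k/4}$.

The hypercontractive inequality [OD14, Chapter 9] states that $\|\mathsf N_{j-1}\hat q\|_2\le\|\hat q\|_{1+\varrho^2}$, where $\varrho=1-2\gamma$. We also have $\frac1{1+\varrho^2}-\frac12\ge\frac\gamma2$. Hölder's inequality therefore gives
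$$\|\mathsf N_{j-1}\hat q\|_2\le2^{-\gamma k/8}\|\hat q\|_2\le e^{-\gamma k/12}\|\hat q\|_2 .$$
Averaging over the other variables and applying Parseval's identity gives the same bound for $q_j''$.

Replacing $\mathsf N$ by $\mathsf T$ in either case yields a factor of at most $\varpi$. ∎

Let $\bar{\mathcal D}_t=\mathrm E[\mathcal D_\Theta\mid\Theta_{\le t}]$. For a randomized map $\mathcal K$ on losses, write $\mathcal K\mathcal D$ for its output law when the input has law $\mathcal D$.

**Lemma B.5.** *Suppose that $\mathcal K$ satisfies (3) for every pair of losses in the support of a common $\mathcal D_\Theta$. Then, for every fixed $\Theta_{<t}$,*
$$\mathrm E\,\mathrm{TV}(\mathcal K\mathcal D_\Theta,\ \mathcal K\bar{\mathcal D}_t)\le2\beta+8e^\alpha\varpi .$$

*Proof.* By convexity, we may fix $e_{<t}$ and absorb it into $\Theta_{<t}$. Below, $e$ stands for $e_{\ge t}$.

There are finitely many losses, so their output laws have densities $q_o(\Theta)$ with respect to a common finite measure $do$. The two laws in the lemma have densities $\mathsf Tq_o$ and $\mathrm E[\mathsf Tq_o\mid\Theta_t]$.

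The noise values $e$ and $0$ give two clients of one population. So privacy implies
$$\int\big(q_o(\Theta^e)-e^\alpha q_o(\Theta)\big)_+\,do\le\beta .\tag{11}$$

For $i\in\mathbb Z$, put
$$q_{o,i}=q_o\,\mathbf 1\{2^i\le q_o<2^{i+1}\},\qquad U_{o,i}=\{\Theta:\ q_o(\Theta)\ge2^{i-1}e^{-\alpha}\}.$$
Total variation distance is the integral of the positive part of the difference of densities. It is therefore at most
$$\int\sum_i\mathbf 1_{U_{o,i}^c}\,\mathsf Tq_{o,i}\,do\ +\ \int\sum_i\mathbf 1_{U_{o,i}}\,\big|\mathsf Tq_{o,i}-\mathrm E[\mathsf Tq_{o,i}\mid\Theta_t]\big|\,do .$$

*First integral.* If $\Theta\notin U_{o,i}$ and $q_{o,i}(\Theta^e)\ne0$, then $q_o(\Theta^e)>2e^\alpha q_o(\Theta)$. In that case,
$$q_{o,i}(\Theta^e)\le2\big(q_o(\Theta^e)-e^\alpha q_o(\Theta)\big)_+ .$$
For each $(o,\Theta,e)$, at most one index $i$ contributes. By (11), the first integral is at most $2\beta$.

*Second integral.* The function $q_{o,i}$ is supported in $U_{o,i}$, so $\|q_{o,i}\|_2\le2^{i+1}\mathrm P(U_{o,i})^{1/2}$. By the Cauchy–Schwarz inequality and Lemma B.4, the expectation of the second integral is at most
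$$\varpi\int\sum_i2^{i+1}\,\mathrm P(U_{o,i})\,do\le\varpi\int8e^\alpha\,\mathrm E[q_o]\,do=8e^\alpha\varpi .\qquad∎$$

### B.4 Completing the proof

**Parameters.** If the asserted bound is zero, there is nothing to prove. Otherwise, let $T=2^{b-1}$ be the least power of two that is at least this bound. Then $T\le2cM/m^{7/2}\le M$ and $b\le2m$.

Let $k$ be the largest even integer with $b(4k+1)\le d$. The losses ignore any unused coordinates. We have $k=\Omega(d/m)$.

Set $\gamma=120m/k$. Then $\varpi=3e^{-10m}$ and $\eta=O(m/\sqrt d)$. For $d\ge Cm^5$, condition (9) and all requirements on $k$ and $\gamma$ hold.

Replace every loss $\phi$ by
$$x\mapsto\frac{\varepsilon\varsigma}{\varepsilon_0}\,\phi(x/\varsigma),\qquad \varsigma=\frac\varepsilon{\varepsilon_0}\max\Big\{\frac{L_0}L,\frac{\delta_0}\delta\Big\}.$$
By (10), $\varsigma=O(\varepsilon m^{5/2}/\lambda)$. The new population has upper curvature at most $L$, similarity constant at most $\delta$, and $\|\nabla h_\xi\|\le\varepsilon\le\sigma$. Its gap is $O(\varepsilon^2m^{7/2}T/\lambda)$, which is at most $F$ if $c$ is small enough.

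So the new population is admissible. Its $\varepsilon$-stationary points correspond to the $\varepsilon_0$-stationary points of the normalized one. We continue in normalized units.

**Simulation.** Suppose $R<T$, and draw $\Theta$ uniformly. Consider a simulated execution in which the clients of round $t$ are drawn independently from $\bar{\mathcal D}_t$. Its history before round $t$, including the server's randomness, is independent of $\Theta_{\ge t}$ given $\Theta_{<t}$.

Condition on this history and on $\Theta_{<t}$. Change the clients of round $t$ from simulated to real, one at a time. Given $\Theta$, the observation is the sum of $\mathcal M_i(f_{\xi_i})+Z$ and an independent vector. Lemma B.5 applies to the map $\phi\mapsto\mathcal M_i(\phi)+Z$. So each change costs at most $2\beta+8e^\alpha\varpi$ in expected total variation.

Now sum over the hybrid executions that simulate an initial segment of the rounds. The real and simulated joint laws of $\Theta$ and the output differ by at most
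$$n\,(2\beta+8e^\alpha\varpi)\le0.1+24e^{-9m}<0.11 .$$

The simulated output is independent of $\Theta_T$. By (5), the real output $x$ therefore satisfies
$$\mathrm P\big(\operatorname{dist}(\operatorname{dec}(x),S_T)\le0.2\big)\le2^{-k/4}+0.11<\tfrac12 .\tag{12}$$
By Lemma B.3, the protocol succeeds with probability less than $1/2$ for some $\Theta$. This contradiction shows that $R\ge T$. ∎

### B.5 Proof of Theorem 5.3

*Part 1.* We work in normalized units, with $\Gamma$ rescaled accordingly, and ignore unused coordinates.

Let $\mathsf m$ be a probability measure on the union of the pieces, with atoms on a countable dense subset of each piece. Replace $\Phi_\Lambda$ by
$$\Phi^{(j)}(x)=-\frac1j\ln\int\exp\Big(-j\Big[\Phi(p)+\frac\Lambda2\|x-p\|^2\Big]\Big)\,d\mathsf m(p).$$
This function is $C^\infty$ and at least $\Phi_\Lambda$. As $j\to\infty$, it converges to $\Phi_\Lambda$ locally uniformly, because the cost of each piece is continuous.

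Let $\bar p$ and $\Sigma$ be the mean and covariance of the Gibbs measure proportional to the integrand. Then
$$\nabla\Phi^{(j)}(x)=\Lambda(x-\bar p),\qquad\nabla^2\Phi^{(j)}(x)=\Lambda I-j\Lambda^2\Sigma .$$
Since $\mathcal X$ is compact, the gradient is Lipschitz. The bounds (10) hold for all large $j$. Properties (P1) and (P2) are unchanged, so (12) holds as well.

It remains to show that, for large $j$, every acceptable output $x$ has $\operatorname{dist}(\operatorname{dec}(x),S_T)\le0.2$.

Suppose not. There are finitely many $\Theta$, so one of them has violating points $x_j$ for infinitely many $j$. The gradient condition keeps $x_j$ bounded. The Hessian condition gives
$$\Sigma_j\preceq\frac{\Lambda+C_0\ell+\Gamma}{j\Lambda^2}\,I\longrightarrow0 .$$
Along a subsequence, $x_j\to x$ and the Gibbs measures converge to a point mass at some $p$.

For any $\vartheta>0$, the Gibbs measure gives mass at most $e^{-j\vartheta}$ to the points $p'$ with
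$$\Phi(p')+\tfrac\Lambda2\|x_j-p'\|^2\ge\Phi^{(j)}(x_j)+\vartheta .$$
By lower semicontinuity, $p$ therefore attains the minimum in (8) at $x$. Passing to the limit in the gradient condition gives $\|\Lambda(x-p)+\nabla\bar H(x)\|\le\varepsilon_0$. Lemma B.3 yields $\operatorname{dist}(\operatorname{dec}(x),S_T)\le0.12$, a contradiction.

*Part 2.* All iterates of UNISON lie in the ball $\mathcal B$ of radius $r_0=2Kr+s$ around $0$, with $K,r,s$ as in Section 3. By (2), we have $\|\nabla f\|\le\sqrt{2LF}+Lr_0$ on $\mathcal B$.

The divergence theorem then bounds $\int_{\mathcal B}(Ld-\operatorname{tr}\nabla^2f)$ by a number $V_0$ that depends only on $d,L,\delta,F,\varepsilon$. The integrand is nonnegative, and it exceeds $\Gamma$ wherever $\nabla^2f\not\succeq-\Gamma I$. Such points therefore occupy volume at most $V_0/\Gamma$ in $\mathcal B$.

The expected number of points of the randomly shifted grid in this set is at most $(8\sqrt d/s)^dV_0/\Gamma$. This is at most $0.05$ once $\Gamma\ge\Gamma_0:=20(8\sqrt d/s)^dV_0$. Theorem 3.2 completes the proof. ∎

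## C Proofs of the technical lemmas

### C.1 Proof of Lemma A.1

The server gives client $i$ an independent uniformly random function $b_i:\mathcal Y\to\{\pm1\}$. The client reports $b_i(Y_{\xi_i})$ with probability $e^\alpha/(1+e^\alpha)$, and the opposite sign otherwise. This report $o_i$ is $\alpha$-locally private.

We have $\mathrm E[b_i(y)b_i(y')]=\mathbf 1\{y=y'\}$. Hence $\frac{e^\alpha+1}{e^\alpha-1}\,b_i(y)\,o_i$ has mean $\mathrm P_\xi(Y_\xi=y)$ and absolute value $O(1/\alpha)$. Average over the clients, apply Hoeffding's inequality, and take a union bound over $y$. ∎

### C.2 Proof of Lemma A.2

We use a separate group of clients for each coordinate. Measure in units of $w=\varepsilon/(96\sqrt d)$. It suffices to estimate each coordinate within $3$ units.

Let $\mu$ be the coordinate of $\nabla f(x)$. Let $X$ be the client's coordinate, rounded to the nearest integer. With $S=1+\sigma/w$, we have
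$$|\mathrm EX-\mu|\le\tfrac12,\qquad\mathrm E(X-\mu)^2\le S^2 .$$
By (2), $|\mu|\le2\sqrt{LF}/w$.

Put $A=\lceil30S^3\rceil$ and $\tau=1/(A(A+1))$. Apply Lemma A.1 to $X$, mapping all integers of absolute value above $2\sqrt{LF}/w+2A$ to a dummy symbol. Let $\hat p$ be the estimated histogram, and let $a$ be the integer with the largest estimate.

By Chebyshev's inequality, some integer within $2S$ of $\mu$ has probability at least $1/(7S)$. Since $\tau\le1/(28S)$, the integer $a$ has probability at least $1/(14S)$. Thus $(a-\mu)^2\le14S^3$, and so $\mathrm E(X-a)^2\le30S^3\le A$.

Output $a+\sum_{|j|\le A}j\,\hat p(a+j)$. All the integers $a+j$ here belong to the alphabet. The error has three sources:

- rounding contributes at most $\frac12$;
- truncation contributes at most $\mathrm E(X-a)^2/A\le1$;
- the histogram contributes at most $\tau A(A+1)=1$.

The total is less than $3$. A union bound over the coordinates completes the proof. ∎

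### C.3 Proof of Lemma B.1

The radial bumps and the cutoff $\psi$ have derivatives up to order three that are bounded independently of $k$. The bumps in each sum have disjoint supports. So $W$ and $\pi$ have $C^2$ norms $O(1)$.

Passing from $\Theta$ to $\Theta^e$ moves each center of $W$ by at most $\eta$. The centers are more than $0.6$ apart, so at any point at most one bump and its displaced copy are nonzero. Hence $W$ changes by $O(\eta)$ in $C^2$ norm.

The centers of $\pi$ do not move. Each of its unit vectors moves by at most $\eta$, and each gate value changes by $O(\eta)$. Hence $\pi$ also changes by $O(\eta)$ in $C^2$ norm.

It follows that $\psi(u,w)\|u-\pi(z)\|^2$, as a function of $(u,w,z)$, has $C^2$ norm $O(1)$ and changes by $O(\eta)$ in that norm.

Let $U(\omega,y)=y/\rho(\omega)$. On the set $\{\|U\|\le4\}$ we have $\|DU\|=O(1/\rho)$ and $\|D^2U\|=O(1/\rho^2)$. Outside this set, $W\circ U=1$ and $\psi\circ U=0$. Moreover, $|\omega|\le\rho$, and $P,P',P''$ are bounded.

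By the chain rule, the contribution of one register to $H_\Theta$ has gradient and Hessian $O(\ell)$. Its change under $e$ has gradient and Hessian $O(\ell\eta)$.

The $b$ registers use disjoint coordinates. Summing over them multiplies the gradient bounds by $\sqrt b$ and leaves the Hessian bounds unchanged. ∎
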